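# CONCENTRATION INEQUALITIES FOR INFINITELY STRATIFIED ESTIMATORS, WITH APPLICATIONS TO DEBIASED MLMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how post-stratification with infinitely many strata affects the probability of a large error. For an integrand whose ranges on the strata are square-summable against the stratum probabilities, we prove a Hoeffding inequality valid for every sample size. The randomness of the stratum counts costs at most a factor of two in the exponent, and this factor is best possible. The estimator, centered at its conditional mean given the counts, can therefore have Gaussian tails when crude Monte Carlo has no moment beyond the second. Assuming a finite positive asymptotic variance, we determine exactly when the tails are Gaussian. For integrands bounded on each stratum, we also characterize exponential convergence and normal moderate deviations. Under a condition on the unsampled strata, these characterizations extend to centering at the true mean. We then prove a moment inequality for unbounded strata and apply the theory to debiased multi-level Monte Carlo (MLMC) with geometric randomization.

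## 1. Introduction

Let $X$ be an integrable random variable (rv) whose mean $\alpha=EX$ is to be estimated. Let $A_1,A_2,\ldots$ be a finite or countable partition into *strata* with known probabilities $p_i\in(0,1)$, and set $J=i$ on $A_i$. Among $n$ independent and identically distributed (iid) copies of $(X,J)$, let $N_n(i)$ be the number that fall in $A_i$, and let $\bar X(i,n)$ be the average of their $X$-values. The crude estimator is the overall average $\bar X_n$. The *post-stratified* estimator is

$$\mathcal P_n\triangleq\sum_i p_i\bar X(i,n)\,I(N_n(i)\ge1).$$

Put $\mu_i=E(X|A_i)$, $\sigma_i^2=\mathrm{Var}(X|A_i)$ and $\sigma^2=\sum_ip_i\sigma_i^2$. Let $\mathcal G_n$ be the σ-algebra generated by the counts. Then $\mathcal P_n-\alpha=\tilde{\mathcal P}_n-M_n$, where

$$\tilde{\mathcal P}_n\triangleq\mathcal P_n-E[\mathcal P_n|\mathcal G_n],\qquad M_n\triangleq\sum_ip_i\mu_iI(N_n(i)=0).$$

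[Zheng and Glynn(2017)] prove the central limit theorem (CLT)

$$n^{1/2}\tilde{\mathcal P}_n\Rightarrow\sigma N(0,1)\tag{1}$$

whenever $\sigma<\infty$, and give conditions under which $M_n$ is negligible. In (1), infinite stratification has the same effect as finite stratification: it replaces $\mathrm{Var}\,X$ by $\sigma^2$.

We ask what it does to the *tails* of the error. Two effects compete. An observation from $A_i$ never receives weight greater than $p_i$, so outliers from rare strata are damped. On the other hand, a stratum that happens to be sampled only once gives that observation weight $p_i$, which may far exceed $1/n$.

Our first result is a Hoeffding inequality. If $a_i\le X\le b_i$ on $A_i$, then

$$P(|\tilde{\mathcal P}_n|\ge t)\le2\exp\left(-\frac{2nt^2}{\sum_ip_i(2-p_i)(b_i-a_i)^2}\right).\tag{2}$$

This holds for every $n$, with no logarithmic factor and no condition on the smallest $p_i$.

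We then settle the competition. Let $R_i$ be the essential supremum of $|X-\mu_i|$ on $A_i$, and put $R=R_J$. When $0<\sigma<\infty$ and each $R_i$ is finite, $\tilde{\mathcal P}_n$

- converges exponentially fast if and only if $ER<\infty$;
- has Gaussian tails, uniformly in $n$, if and only if $P(R>r)=O(r^{-2})$;
- has normal moderate deviations throughout their range if and only if $P(R>r)=o(r^{-2})$.

For $\bar X_n$, even the first property requires an exponential moment of $X$.

The closest earlier inequality that we know is the missing mass bound of [McAllester and Ortiz(2003)]; see also [Berend and Kontorovich(2013)]. It concerns strata with no internal noise, and our proof recovers its upper tail. The former paper also treats the error of histogram classifiers, a related weighted sum with uniformly bounded terms. From these papers we take the use of negative association and of the inequality of [Kearns and Saul(1998)]. In off-policy evaluation, $\mathcal P_n$ is called the plug-in estimator, and its mean square error is studied by [Li, Munos and Szepesvári(2015)] and [Ma et al.(2022)]. Normal approximation for finite populations is studied by [Tian, Yang and Ding(2025)]. Other estimators attain Gaussian deviations under finite variance, but generally take the confidence level as an input; see [Lugosi and Mendelson(2019)].

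Our main tool is a trace inequality for the average of a binomial number of observations. It reduces the problem to an eigenvalue that also appears in the Markov chain bounds of [Lezaud(1998)] and [León and Perron(2004)].

The motivating application is the debiased MLMC estimator of [Rhee and Glynn(2015)], whose randomization often produces polynomial tails. [Vihola(2018)] and [Zheng and Glynn(2017)] stratify it to reduce variance. We show that post-stratification can also remove these heavy tails. In the option pricing example of the latter paper, the crude estimator has infinite fifth moment, while every moment of $n^{1/2}(\mathcal P_n-\alpha)$ converges.

Section 2 proves (2), and Section 3 proves the three characterizations. Section 4 treats unbounded strata. Section 5 gives the application to debiased MLMC, and Section 6 works out two examples.

## 2. Hoeffding's Inequality for Post-stratified Estimators

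If stratum $i$ received exactly $np_i$ observations, [Hoeffding(1963)] would give (2) with $1$ in place of $2-p_i$. With random counts, conditioning on $\mathcal G_n$ introduces the ratios $np_i/N_n(i)$, which have no useful uniform bound. Our first theorem shows that together they cost at most a factor of two.

**THEOREM 1.** *Suppose that $a_i\le X\le b_i$ on $A_i$ for each $i$, and that $v\triangleq\sum_ip_i(2-p_i)(b_i-a_i)^2\in(0,\infty)$. Let $n\ge1$ and $t>0$.*

*(a) For all real $\theta$, $E\exp(\theta\tilde{\mathcal P}_n)\le\exp(\theta^2v/(8n))$. In particular, (2) holds.*

*(b) If also $a_i\le0\le b_i$ for each $i$, and $B_n\triangleq\sum_ip_i(b_i-a_i)(1-p_i)^n$, then*

$$P\Big(\sup_{m\ge n}|\mathcal P_m-\alpha|>B_n+t\Big)\le2\exp(-2nt^2/v).$$

We first reduce to a single stratum. For $k\ge1$, put

$$\psi_i(y)=\log E[e^{y(X-\mu_i)}|A_i],\qquad g_i(k)=\exp\big(k\psi_i(\theta p_i/k)\big).$$

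Since $\psi_i$ is convex, nonnegative and zero at the origin, $g_i$ is nonincreasing and at least 1. Given $\mathcal G_n$, the strata contribute independently. Multinomial counts are negatively associated, so

$$E\prod_{i\le m}f_i(N_n(i))\le\prod_{i\le m}Ef_i(N_n(i))$$

for nonnegative nonincreasing $f_i$; see [Joag-Dev and Proschan(1983)]. Fatou's lemma therefore gives

$$E\exp(\theta\tilde{\mathcal P}_n)\le\prod_iEg_i(N_n(i)\vee1).\tag{3}$$

To bound one factor, let $K$ be binomial with parameters $n$ and $p\in(0,1)$. Let $\xi$ take values $x_1,\ldots,x_d$ with positive probabilities $\pi_1,\ldots,\pi_d$. Fix a real $h$, and put $\psi(y)=\log Ee^{y\xi}$ and $g(k)=\exp(k\psi(nh/k))$. Define

$$D=\mathrm{diag}\big((1-p)e^{hx_l}\big),\qquad w_l=(\pi_le^{hx_l})^{1/2},\qquad T=D+pww^\top,$$

and let $\lambda$ be the largest eigenvalue of $T$.

**LEMMA 1.** *We have $E[g(K);K\ge1]\le\mathrm{tr}\,T^n-\mathrm{tr}\,D^n$ and $Eg(K\vee1)\le\lambda^n$.*

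*Proof.* Expand $\mathrm{tr}(D+pww^\top)^n$. Consider a term in which $pww^\top$ occupies $k\ge1$ of the $n$ positions. Let $m_1,\ldots,m_k$ be the cyclic distances between consecutive occupied positions, so that $\sum_jm_j=n$. The term equals

$$p^k\prod_{j=1}^kw^\top D^{m_j-1}w=p^k(1-p)^{n-k}\exp\Big(\sum_{j=1}^k\psi(m_jh)\Big)\ge p^k(1-p)^{n-k}g(k),$$

by convexity of $\psi$. Summing over these terms proves the first inequality.

Put $e_1=w/|w|$. The matrices $T$ and $D$ have the same compression to $w^\perp$. Let $e_2,\ldots,e_d$ be orthonormal eigenvectors of this compression, with eigenvalues $\eta_2\ge\cdots\ge\eta_d$. By Cauchy's interlacing theorem, the $l$-th largest eigenvalue of $T$ lies in $[0,\eta_l]$ for $l\ge2$. By Jensen's inequality, $\eta_l^n=(e_l^\top De_l)^n\le e_l^\top D^ne_l$. Hence

$$\mathrm{tr}\,T^n\le\lambda^n+\mathrm{tr}\,D^n-e_1^\top D^ne_1.$$

Since $e^{nh\xi}$ and $e^{h\xi}$ have nonnegative covariance,

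$$e_1^\top D^ne_1=(1-p)^n\frac{Ee^{(n+1)h\xi}}{Ee^{h\xi}}\ge(1-p)^nEe^{nh\xi}=P(K=0)g(1).$$

The second inequality now follows from the first. □

The next lemma treats two-point distributions. Its eigenvalue bound is due to [León and Perron(2004)]; we derive it because we need a refinement. We also use the Kearns–Saul inequality in the form

$$1+\kappa(e^y-1)\le\exp\Big(\kappa y+\frac{y^2}{4\log(1/\kappa)}\Big),\qquad0<\kappa<1,\ y\ge0;\tag{4}$$

see Theorem 4 and the proof of Lemma 7(a) in [Berend and Kontorovich(2013)].

**LEMMA 2.** *Let $\xi+\mu$ be Bernoulli with mean $\mu\in(0,1)$. Let $h>0$, $c=(2-p)/p$ and $\kappa=(1-p)^n$. Then $\log\lambda\le ch^2/8$, and*

$$\kappa e^{nh(1-\mu)}+E[g(K);K\ge1]\le\exp\big(\kappa nh(1-\mu)+nch^2/8\big).\tag{5}$$

*Proof.* Put $z=h/2$, $\delta=1-2\mu$, $\ell=\log\lambda$ and $\omega=z\delta-\ell$. We can write $T=W^{1/2}QW^{1/2}$, where $W=\mathrm{diag}(e^{z\delta+z},e^{z\delta-z})$ and $Q$ is symmetric with eigenvalues $1$ and $1-p$. Thus $\ell\le z\delta+z$ and $\det T=(1-p)e^{2z\delta}$. The other eigenvalue of $T$ is therefore $\lambda'=(1-p)e^{z\delta+\omega}$. Lemma 1 and $g\ge1$ give $\ell\ge0$, so $|\omega|\le z$.

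Dividing the identity $\mathrm{tr}\,T=\lambda+\lambda'$ by $pe^{z\delta}$ gives

$$c\cosh z-\delta\sinh z=c\cosh\omega-\sinh\omega.$$

Solving for $\delta$, we obtain $\ell=cF+G$, where

$$F=\frac{z(\cosh z-\cosh\omega)}{\sinh z},\qquad G=\frac{z\sinh\omega}{\sinh z}-\omega.$$

Because $\sinh(y)/y$ increases on $(0,\infty)$, we have $F\le(z^2-\omega^2)/2$, and $G\le0$ when $\omega\ge0$. So

$$\ell\le c(z^2-\omega^2)/2\quad\text{if }\omega\ge0.\tag{6}$$

For either sign of $\omega$, maximizing over $\omega$ shows that

$$F+G=z\coth z-\frac{ze^{-\omega}}{\sinh z}-\omega\le z\coth z-1+\log\frac{\sinh z}z\le\frac{z^2}3+\frac{z^2}6.$$

As $c\ge1$, it follows that $\ell=(c-1)F+(F+G)\le cz^2/2=ch^2/8$.

By Lemma 1, the left side of (5) is at most

$$\lambda^n+\lambda'^n-\kappa e^{n(z\delta-z)}=\lambda^n\Theta,\qquad\Theta\triangleq1+\kappa\big(e^{2n\omega}-e^{n(\omega-z)}\big).$$

If $\omega\le0$, both exponents in $\Theta$ are nonpositive, so $\Theta\le1+\kappa n(z+\omega)$. If $\omega>0$, then (4) and the bound $\log(1/\kappa)\ge2n/c$ give

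$$\Theta\le\big[1+\kappa(e^{2n\omega}-1)\big]e^{\kappa n(z-\omega)}\le\exp\big(\kappa n(z+\omega)+nc\omega^2/2\big).$$

Using (6) in the second case, we find in both cases that

$$\lambda^n\Theta\le\exp\big(\kappa n(z+\omega)+ncz^2/2\big).$$

Finally, $z+\omega=h(1-\mu)-\ell\le h(1-\mu)$. □

*Proof of Theorem 1.* By symmetry, take $\theta>0$. Strata with $a_i=b_i$ can be ignored. By convexity, $g_i(k)$ does not decrease when the law of $X$ on $A_i$ is replaced by the law on $\{a_i,b_i\}$ with the same mean. Apply Lemmas 1 and 2 with

$$p=p_i,\qquad\mu=\frac{\mu_i-a_i}{b_i-a_i},\qquad h=\frac{\theta p_i(b_i-a_i)}n.$$

The cases $\mu\in\{0,1\}$ follow by continuity. Here $nch^2/8=\theta^2p_i(2-p_i)(b_i-a_i)^2/(8n)$, so (3) gives the first claim of (a). Markov's inequality with $\theta=4nt/v$ gives (2).

For (b), fill each empty stratum with its upper bound:

$$\mathcal P_m^+\triangleq\mathcal P_m+\sum_ip_ib_iI(N_m(i)=0)\ge\mathcal P_m.$$

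Set $g_i(0)=\exp(\theta p_i(b_i-\mu_i))$. The extended function $g_i$ is still nonincreasing. The argument for (3), together with (5), yields

$$E\exp\big(\theta(\mathcal P_n^+-E\mathcal P_n^+)\big)\le\exp(\theta^2v/(8n)),\tag{7}$$

where $E\mathcal P_n^+-\alpha=\sum_ip_i(b_i-\mu_i)(1-p_i)^n\le B_n$.

Let $\mathcal F_m$ be generated by the entire sequence of stratum labels and by the stratum totals at all times $l\ge m$. On $\{N_m(i)\ge1\}$, exchangeability gives $E[\bar X(i,m)|\mathcal F_{m+1}]=\bar X(i,m+1)$. On $\{N_m(i)=0\}$, the value $b_i$ is at least the value used at time $m+1$. Hence $E[\mathcal P_m^+|\mathcal F_{m+1}]\ge\mathcal P_{m+1}^+$, and $\exp(\theta\mathcal P_m^+)$ is a reverse submartingale.

Doob's inequality and (7), with $\theta=4nt/v$, now give

$$P\Big(\sup_{m\ge n}\mathcal P_m>\alpha+B_n+t\Big)\le\exp(-2nt^2/v).$$

The same argument applies to $-X$. □

**Example 1.** The factors $2-p_i$ in (2) cannot be replaced by a constant $c<2$. Take two strata with $p_1=p$. Let $X$ be Bernoulli with mean $\mu$ on $A_1$, and zero on $A_2$. The event that $A_1$ is sampled exactly once gives

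$$P(\tilde{\mathcal P}_n\ge p(1-\mu))\ge np\mu(1-p)^{n-1}.$$

The modified inequality would force $-\log(1-p)\ge2p(1-\mu)^2/c$. Letting $\mu,p\downarrow0$ gives $c\ge2$.

Two special cases are worth recording. If $X=0$, $a_i=0$ and $b_i=1$, then $\mathcal P_n^+$ is the missing mass, and (7) gives the McAllester–Ortiz upper tail bound $e^{-nt^2}$. In importance sampling with target probabilities $\pi_i$ and rewards in $[0,1]$, we have $0\le X\le\pi_i/p_i$ on $A_i$. Then $M_n\ge0$, so

$$P(\mathcal P_n-\alpha\ge t)\le\exp\Big(-nt^2\Big/\sum_i\pi_i^2/p_i\Big),$$

even if the likelihood ratios are unbounded.

## 3. Necessary and Sufficient Conditions for Light Tails

To find the exact conditions, we need a bound that separates the variance from the range.

**THEOREM 2.** *Suppose that $\sigma<\infty$ and $ER<\infty$. For $n\ge1$, $r>0$ and $|u|<1/r$,*

$$\frac1n\log E\exp(nu\tilde{\mathcal P}_n)\le\frac{u^2\sigma^2}{1-|u|r}+|u|E(R-r)^+.\tag{8}$$

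*Consequently, for all $r,s>0$,*

$$P\big(|\tilde{\mathcal P}_n|>2\sigma\sqrt s+rs+E(R-r)^+\big)\le2e^{-ns}.\tag{9}$$

*Proof.* Take $u>0$, and use (3) with $\theta=nu$. Fix $i$, and put

$$\ell_0=\frac{u^2\sigma_i^2}{1-ur},\qquad\ell=\ell_0+u(R_i-r)^+.$$

It suffices to bound the $i$-th factor of (3) by $e^{np_i\ell}$. Approximating by conditional expectations on finite σ-algebras, we may work with a finitely valued $\xi$ such that $E\xi=0$, $E\xi^2\le\sigma_i^2$ and $|\xi|\le R_i$.

Put $y=u(\xi\wedge r)/(1+\ell_0)$. Then $y\le ur<1$, $Ey\le0$ and $Ey^2\le u^2\sigma_i^2$. Also, $1+\ell-u\xi\ge(1+\ell_0)(1-y)>0$. Therefore

$$E\frac1{1+\ell-u\xi}\le\frac1{1+\ell_0}E\Big(1+y+\frac{y^2}{1-ur}\Big)\le1.$$

Use Lemma 1 with $p=p_i$ and $h=pu$. Since $e^{p(\ell-u\xi)}-1+p\ge p(1+\ell-u\xi)$, the matrix $e^{p\ell}\mathrm{Id}-D$ is positive definite, and

$$pw^\top(e^{p\ell}\mathrm{Id}-D)^{-1}w=E\frac p{e^{p(\ell-u\xi)}-1+p}\le1.$$

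By the Cauchy–Schwarz inequality, $e^{p\ell}\mathrm{Id}-D-pww^\top$ is positive semidefinite. So $\lambda\le e^{p\ell}$, which proves (8).

For (9), apply Markov's inequality with $1/u=r+\sigma/\sqrt s$. The case $\sigma=0$ is trivial. □

Consider the following three properties of a sequence of errors $(\mathcal E_n:n\ge1)$.

- **(G)** For some finite $\tau>0$, $P(|\mathcal E_n|>t)\le2\exp(-nt^2/\tau^2)$ for all $n\ge1$ and $t>0$.
- **(E)** For every $t>0$, $\limsup_nn^{-1}\log P(|\mathcal E_n|>t)<0$.
- **(M)** Whenever $x_n\to\infty$ and $x_n=o(n^{1/2})$, we have $x_n^{-2}\log P(n^{1/2}|\mathcal E_n|>\sigma x_n)\to-1/2$.

Property (M) says that normal intervals with nominal error probability $e^{-o(n)}$ have the correct error probability on the logarithmic scale.

**THEOREM 3.** *Suppose that $0<\sigma<\infty$.*

*(a) $\tilde{\mathcal P}_n$ has property (G) if and only if $\sup_{r>0}r^2P(R>r)<\infty$.*

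*Suppose in addition that each $R_i$ is finite.*

*(b) $\tilde{\mathcal P}_n$ has property (E) if and only if $ER<\infty$.*

*(c) $\tilde{\mathcal P}_n$ has property (M) if and only if $r^2P(R>r)\to0$ as $r\to\infty$.*

Necessity comes from events on which selected strata are sampled exactly once. Let $U_i\in[0,\infty]$ be the essential supremum of $X-\mu_i$ on $A_i$. Let $\psi_i^*$ be the convex conjugate of $\psi_i$.

**LEMMA 3.** *Let $S$ and $H$ be disjoint finite sets of indices, with $s\triangleq\sum_{i\in S}p_i<1$. For $i\in H$, suppose that $R_i<\infty$ and let $y_i\ge0$. If $t<\sum_{i\in S}p_iU_i+\sum_{i\in H}p_iy_i$, then*

$$\liminf_{n\to\infty}\frac1n\log P(\tilde{\mathcal P}_n>t)\ge\log(1-s)-\frac1{1-s}\sum_{i\in H}p_i\psi_i^*(y_i).$$

*Proof.* Choose $y_i<U_i$ for $i\in S$, and $\epsilon>0$, such that $\sum_{S\cup H}p_iy_i>t+2\epsilon$. For $n\ge|S|$, the event $F_n=\{N_n(i)=1\text{ for all }i\in S\}$ has probability at least $(1-s)^n\prod_Sp_i$. Given $F_n$, the remaining counts are multinomial with $n-|S|$ trials and probabilities $p_i/(1-s)$.

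Let $Q_n$ be the contribution to $\tilde{\mathcal P}_n$ from the strata outside $S\cup H$. Given $F_n$, its $i$-th term tends to zero in $L^1$, and has $L^1$ norm at most $p_iE(|X-\mu_i|\,|A_i)$. By dominated convergence, $E[|Q_n|\,|F_n]\to0$.

Hence there are $\mathcal G_n$-measurable events $F_n'\subset F_n$, with $P(F_n'|F_n)\to1$, on which $P(|Q_n|\le\epsilon|\mathcal G_n)\ge1/2$ and $N_n(i)/n\to p_i/(1-s)$ uniformly for $i\in H$.

Now condition on $\mathcal G_n$ and work on $F_n'$. For $i\in S$, the event $\bar X(i,n)-\mu_i>y_i$ has a fixed positive probability. For $i\in H$, Cramér's theorem shows that $\bar X(i,n)-\mu_i>y_i-\epsilon$ has probability at least $\exp(-N_n(i)(\psi_i^*(y_i)+o(1)))$. These events and $\{|Q_n|\le\epsilon\}$ are conditionally independent, and together they imply $\tilde{\mathcal P}_n>t$. □

*Proof of Theorem 3.* If a condition on $R$ fails, then it fails for $U\triangleq U_J$, after replacing $X$ by $-X$ if necessary. So it suffices to prove necessity for $U$.

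(a) If $\Gamma^2\triangleq\sup_rr^2P(R>r)<\infty$, then $E(R-r)^+\le\Gamma^2/r$. Taking $r=\Gamma/\sqrt s$ in (9) gives (G) with $\tau=2(\sigma+\Gamma)$.

Conversely, (G) and Lemma 3 with $H=\emptyset$ give

$$\Big(\sum_{i\in S}p_iU_i\Big)^2\le-\tau^2\log(1-s).$$

Singletons $S$ show that each $U_i$ is finite. If $r$ is so large that $P(U>r)\le1/2$, then every finite $S\subset\{i:U_i>r\}$ satisfies $(rs)^2\le2\tau^2s$. Thus $r^2P(U>r)\le2\tau^2$.

(b) If $ER<\infty$, choose $r$ large and then $s$ small in (9). If $EU=\infty$, then for all $m$ and $t$ there is a finite $S\subset\{i>m\}$ with $\sum_Sp_iU_i>t$. Applying Lemma 3 and letting $m\to\infty$ gives $n^{-1}\log P(\tilde{\mathcal P}_n>t)\to0$.

(c) Suppose that $r^2P(R>r)\to0$. By the Gärtner–Ellis theorem (Section 2.3 of [Dembo and Zeitouni(1998)]), it suffices to show that

$$\frac{\log E\exp(nu_n\tilde{\mathcal P}_n)}{nu_n^2}\to\frac{\sigma^2}2\tag{10}$$

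whenever $u_n\to0$ and $nu_n^2\to\infty$. Write $\tilde{\mathcal P}_n=C_n+C_n'$, where $C_n$ comes from the first $m$ strata. Put $v_m=\sum_{i\le m}p_i\sigma_i^2$.

Outside an event of exponentially small probability, $|np_i/N_n(i)-1|\le\epsilon$ for all $i\le m$. That event contributes $o(1)$ to $E\exp(nu_nC_n)$, since $C_n$ is uniformly bounded and $u_n\to0$. Off that event,

$$\log E[e^{nu_nC_n}|\mathcal G_n]=\sum_{i\le m}N_n(i)\psi_i\big(nu_np_i/N_n(i)\big).$$

As $\psi_i(y)=\sigma_i^2y^2/2+o(y^2)$ and $\epsilon$ is arbitrary, (10) holds for $C_n$ with limit $v_m/2$.

Next apply (8) to $XI(J>m)$, with $r=1/(2|u_n|)$. Since $E(R-r)^+=o(1/r)$,

$$\log E\exp(nu_nC_n')\le nu_n^2\big(2(\sigma^2-v_m)+o(1)\big).$$

Hölder's inequality, with exponents $1/(1-\epsilon)$ and $1/\epsilon$, bounds the upper limit in (10) by

$$\frac{v_m}{2(1-\epsilon)}+\frac{2(\sigma^2-v_m)}\epsilon.$$

Since $E[C_n'|\mathcal G_n,C_n]=0$, Jensen's inequality shows that the lower limit is at least $v_m/2$. Letting $m\to\infty$ and then $\epsilon\downarrow0$ proves (10).

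Conversely, suppose that $r_k^2P(U>r_k)>\delta^2$ for some $\delta>0$ and $r_k\to\infty$. Choose finite sets $S_k\subset\{i:U_i>r_k\}$ with total probabilities $s_k>\delta^2/r_k^2$. Then $s_k\to0$, $\min S_k\to\infty$, and $\sum_{S_k}p_iU_i>\delta\sqrt{s_k}$.

Fix $m$ with $\delta^2+2v_m>2\sigma^2$. For large $k$, apply Lemma 3 with

$$H=\{i\le m:\sigma_i>0\},\qquad y_i=2\sigma_i^2\sqrt{s_k}/\delta,\qquad t_k=\sqrt{s_k}\,(\delta+2v_m/\delta).$$

Since $\psi_i^*(y)\sim y^2/(2\sigma_i^2)$ as $y\to0$, we obtain, as $k\to\infty$,

$$\liminf_n\frac1n\log P(\tilde{\mathcal P}_n>t_k)\ge-(1+o(1))s_k\Big(1+\frac{2v_m}{\delta^2}\Big)=-\frac{(1+o(1))t_k^2}{\delta^2+2v_m}.$$

Let $n_k$ increase sufficiently fast, and put $x_{n_k}=n_k^{1/2}t_k/\sigma$, with $x_n=n^{1/4}$ for all other $n$. This sequence violates (M). □

We now pass to the centering $\alpha$. For real $x>0$, put $\beta(x)=\sum_ip_i|\mu_i|(1-p_i)^x$.

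**PROPOSITION 1.** *For $q\ge1$, $\|M_n\|_q\le\beta(n/q)$. If $\beta(n)=o(n^{-1/2})$, then Theorem 3 holds with $\mathcal P_n-\alpha$ in place of $\tilde{\mathcal P}_n$.*

*Proof.* The first claim is Minkowski's inequality. It implies that

$$P(|M_n|>e\beta(n/q))\le e^{-q}.$$

Since $\beta$ is bounded and nonincreasing, the hypothesis gives $\beta(x)\le Cx^{-1/2}$ for all $x>0$. So $M_n$ has property (G), and hence (E). Both properties are preserved by sums and differences. Here a larger prefactor in (G) can always be absorbed by increasing $\tau$.

For (M), take $q=Lx_n^2$ with $L$ arbitrarily large. This gives $x_n^{-2}\log P(n^{1/2}|M_n|>\epsilon x_n)\to-\infty$ for every $\epsilon>0$. Thus adding or subtracting $M_n$ does not affect (M). □

By Hölder's inequality and equation (10) of [Zheng and Glynn(2017)], the condition on $\beta$ holds under the hypotheses of their Proposition 1.

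**Example 2.** Let $X$ be any unbounded rv with $EX^2<\infty$. Take as strata the nonnull sets among $A_1=\{|X|\le2\}$ and $A_i=\{2^{i-1}<|X|\le2^i\}$, $i\ge2$. With $b_i=-a_i=2^i$, we have $v<\infty$ and

$$B_n\le2\sum_{2^i\le\sqrt n}\frac{2^i}n+2\sum_{2^i>\sqrt n}\frac{p_i4^i}{\sqrt n}=O(n^{-1/2}).$$

By Theorem 1(b), $\mathcal P_n-\alpha$ has property (G). By Theorem 3(a) and Proposition 1, no finite partition into two or more strata achieves this.

**Example 3.** The effect can also be harmful. Let $X$ be standard normal and independent of $J$, with infinitely many strata. Then $\bar X_n$ is exactly normal. However, Lemma 3 with $S=\{i\}$ and $i\to\infty$ shows that $n^{-1}\log P(\mathcal P_n>t)\to0$ for every $t$.

## 4. Moment Bounds for Unbounded Strata

When $X$ is unbounded within strata, a similar result holds one moment at a time. Put

$$R_i(q)=\big(E(|X-\mu_i|^q|A_i)\big)^{1/q},\qquad\Gamma_q^2=\sup_{r>0}r^2P(R_J(q)>r).$$

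A finite $q$-th moment for $\bar X_n$ requires $ER_J(q)^q<\infty$. For $\tilde{\mathcal P}_n$, a weak second moment of $R_J(q)$ suffices.

**THEOREM 4.** *There are absolute constants $c,C>0$ such that, if $\sigma<\infty$ and $q\ge4$ is an even integer,*

$$c\Big(\sigma+\sup_i(1-p_i)p_i^{1/2}R_i(q)\Big)\le\sup_{n\ge1}\sqrt{n/q}\,\|\tilde{\mathcal P}_n\|_q\le C(\sigma+\Gamma_q).$$

*Proof.* For the upper bound, we may assume $0<\Gamma_q<\infty$. Put $r=\Gamma_q\sqrt{n/q}$. By Minkowski's inequality, the strata with $R_i(q)>r$ contribute an $L^q$ norm of at most

$$E[R_J(q);R_J(q)>r]\le2\Gamma_q^2/r=2\Gamma_q\sqrt{q/n}.$$

Given $\mathcal G_n$, the other strata contribute a finite weighted sum of independent centered rv's. Multiply these rv's by independent random signs. By symmetrization, the original $L^q$ norm is at most twice the new one. The conditional $q$-th moment of the new sum is a polynomial, with nonnegative coefficients, in the even moments of the summands up to order $q$.

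In stratum $i$, replace each signed rv by an independent symmetric rv $\zeta$ with values in $\{-r,0,r\}$ and

$$P(\zeta\ne0)=\max\big(\sigma_i^2/r^2,\ R_i(q)^4/r^4\big)\le1.$$

Then $E\zeta^2\ge\sigma_i^2$, and $E\zeta^k\ge R_i(q)^k$ for even $k\ge4$. So the replacement does not decrease the $q$-th moment.

The resulting sum is a centered post-stratified estimator for an integrand bounded by $r$. Its variance constant is at most

$$\sigma^2+r^{-2}E[R_J(q)^4;R_J(q)\le r]\le\sigma^2+2\Gamma_q^2.$$

Integrating (9) bounds its $L^q$ norm by an absolute multiple of $(\sigma+\Gamma_q)\sqrt{q/n}+rq/n$. This proves the upper bound.

For the lower bound, (1) and Fatou's lemma give $\liminf_nn^{1/2}\|\tilde{\mathcal P}_n\|_q\ge\sigma\|N(0,1)\|_q$, which is at least an absolute multiple of $\sigma\sqrt q$. Conditioning on the counts and on the observations in stratum $i$ gives

$$\|\tilde{\mathcal P}_n\|_q\ge p_iR_i(q)P(N_n(i)=1)^{1/q}.$$

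For $n=\lceil q/p_i\rceil$, the last factor is at least $(1-p_i)^{1/p_i}\ge(1-p_i)/e$. □

## 5. Application to Debiased MLMC

Let $Y_k\to Y$ in $L^1$, and put $\alpha=EY$, $Y_0=0$ and $\Delta_k=Y_k-Y_{k-1}$. Let $N$ be independent of the $Y_k$'s, with $P(N\ge k)=\rho^{k-1}$ for $k\ge1$, where $0<\rho<1$. Debiased MLMC averages iid copies of $X=Z(N)$, where

$$Z(i)\triangleq\sum_{k=1}^i\frac{\Delta_k}{P(N\ge k)}.$$

We stratify by $A_i=\{N=i\}$, so that $p_i=(1-\rho)\rho^{i-1}$. For $2\le q\le\infty$, put

$$d_k(q)\triangleq\|\Delta_k\|_q\big/P(N\ge k)^{1/2}.$$

**THEOREM 5.** *Suppose that $\sum_kd_k(2)^2<\infty$ and $\sigma>0$.*

*(a) For even $q\ge4$, $\sup_nn^{1/2}\|\mathcal P_n-\alpha\|_q<\infty$ if and only if $\sup_kd_k(q)<\infty$.*

*(b) $\mathcal P_n-\alpha$ has property (G) if and only if $\sup_kd_k(\infty)<\infty$. If each $\Delta_k$ is bounded, it has property (M) if and only if $d_k(\infty)\to0$.*

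*(c) For real $q\ge2$ and any $n$, $E|\bar X_n|^q<\infty$ if and only if $\sum_kE|\Delta_k|^q/P(N\ge k)^{q-1}<\infty$.*

*Proof.* With $Z(0)=0$, we have

$$p_i^{1/2}\|Z(i)\|_q\le\sum_{k\le i}\rho^{(i-k)/2}d_k(q),\qquad d_k(q)=\rho^{(k-1)/2}\|Z(k)-Z(k-1)\|_q.\tag{11}$$

Taking $q=2$ and using Young's convolution inequality gives $EX^2<\infty$. Since $\sum_kE|\Delta_k|<\infty$, Fubini's theorem gives $EX=\alpha$. Also, $\epsilon_i\triangleq p_i^{1/2}|\mu_i|\to0$, so

$$n^{1/2}\beta(n)\le\sum_i\epsilon_i(np_i)^{1/2}e^{-np_i}\to0.$$

Indeed, for geometric $p_i$ the coefficients of the $\epsilon_i$'s have a uniformly bounded sum, and each tends to zero. Thus Proposition 1 applies.

For finite $c_i\ge0$, the function $r^2P(c_J>r)$ is bounded, or tends to zero, exactly when $p_ic_i^2$ does. To see this, note that $r^2P(c_J>r)\le p_ic_i^2/(1-\rho)$ if $i$ is the first index with $c_i>r$, while $r^2P(c_J>r)\ge p_ic_i^2/4$ at $r=c_i/2$.

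Write $R_i(\infty)=R_i$. The quantities $p_i^{1/2}R_i(q)$ and $p_i^{1/2}\|Z(i)\|_q$ are finite together and differ by at most $\epsilon_i$. By (11), they are bounded exactly when $d_k(q)$ is. When all are finite, they tend to zero exactly when $d_k(q)$ does. Parts (a) and (b) now follow from Theorems 3 and 4 and Proposition 1.

For (c), $E|\bar X_n|^q$ is finite exactly when $E|X|^q=\sum_ip_i\|Z(i)\|_q^q$ is. The relations (11) remain valid with each exponent $1/2$ replaced by $1/q$, and with $d_k(q)$ replaced by $\|\Delta_k\|_q/P(N\ge k)^{1-1/q}$. Young's inequality and the triangle inequality in $\ell^q$ finish the proof. □

For the crude estimator, $\|\Delta_k\|_q$ is compared with $P(N\ge k)^{1-1/q}$. After post-stratification, the exponent stays at $1/2$ for every $q$. For example, suppose that $\|\Delta_k\|_q$ has exact order $2^{-bk}$ for each $2\le q\le\infty$, and that $\rho=2^{-\gamma}$ with $b<\gamma<2b$. Then $\bar X_n$ has moments only of order below $\gamma/(\gamma-b)$, while $\mathcal P_n-\alpha$ has properties (G) and (M).

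Light tails are to be expected from conventional MLMC with a deterministic allocation; see, for example, [Jourdain and Kebaier(2019)]. Theorem 5 recovers them from iid debiased replicates by reweighting alone.

The gain is lost under the unbiased modification suggested by [Zheng and Glynn(2017)], which divides the $i$-th term of $\mathcal P_n$ by $1-(1-p_i)^n$. A lone observation then has weight at least $1/n$. Conditioning on the other $n-1$ observations all falling in $A_1$, and then in $A_2$, shows that this estimator has infinite $q$-th moment whenever $X$ does.

## 6. Two Numerical Examples

**A call option.** [Zheng and Glynn(2017)] price a European call with maturity 1 on a geometric Brownian motion $V$, with interest rate $0.05$ and volatility $\varsigma=0.2$. They use the Milstein scheme with step $h=2^{-k}$, and take $\rho=2^{-5/4}$.

This scheme has strong order one in every $L^q$ with $q<\infty$; see Chapter 7 of [Pagès(2018)]. Hence $d_k(q)=O(2^{-3k/8})$. By Theorem 5(a), (1) and Proposition 1, every moment of $n^{1/2}(\mathcal P_n-\alpha)$ converges to the corresponding moment of $\sigma N(0,1)$.

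In contrast, $E|\bar X_n|^5=\infty$ for every $n$. Otherwise, Theorem 5(c) would give $2^k\|\Delta_k\|_5\to0$, and hence $2^k\|Y_k-Y\|_5\to0$.

To rule this out, let $G_j$ be $\varsigma$ times the $j$-th increment of the driving Brownian motion $B$, and put $a=0.05-\varsigma^2/2$. The logarithm of the $j$-th Milstein factor is

$$\log(1+ah+G_j+G_j^2/2)=ah+G_j-G_j^3/6-ahG_j+O(h^2+G_j^4).$$

The remainders are iid, with mean $O(h^2)$ and variance $O(h^4)$. So the approximation $V_k$ of $V(1)$ satisfies

$$2^k\log\frac{V_k}{V(1)}=-\frac1{6h}\sum_j(G_j^3-3\varsigma^2hG_j)-0.05\,\varsigma B(1)+c_k+o_P(1),$$

with bounded constants $c_k$. By the bivariate CLT, the first term converges, jointly with $B(1)$, to an independent $N(0,\varsigma^6/6)$ rv. The option ends in the money with positive probability, so $2^k(Y_k-Y)$ does not tend to zero in probability.

**An example with no variance reduction.** Let $p_i=2^{-i}$, and let $X=\pm2^{i/4}$ with equal probabilities on $A_i$. All the $\mu_i$'s vanish, so $\bar X_n$ and $\mathcal P_n$ satisfy the same CLT. Theorem 1 applies with

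$$v=4\sum_i\big(2\cdot2^{-i/2}-2^{-3i/2}\big)<17.13.$$

For the crude estimator, symmetry gives $P(|\bar X_n|\ge t)\ge\frac12P(\max_{j\le n}|X_j|\ge nt)$; see Section V.5 of [Feller(1971)]. When $nt\ge2$ is a power of two, $P(|X|\ge nt)=2(nt)^{-4}$. Table 1 evaluates these two bounds.

**Table 1.** Bounds on the Probability of an Error of at Least $1/8$

| Sample size | Crude (lower bound) | Post-stratified (upper bound) |
|---|---|---|
| $2^{14}$ | $9\times10^{-10}$ | $3\times10^{-13}$ |
| $2^{16}$ | $1\times10^{-11}$ | $3\times10^{-52}$ |
| $2^{18}$ | $2\times10^{-13}$ | $5\times10^{-208}$ |

## References

[Berend and Kontorovich(2013)] Berend, D., Kontorovich, A. (2013) On the concentration of the missing mass. *Electron. Commun. Probab.* 18(3):1–7. Numbering follows arXiv:1210.3248.

[Dembo and Zeitouni(1998)] Dembo, A., Zeitouni, O. (1998) *Large Deviations Techniques and Applications.* Second edition, Springer.

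[Feller(1971)] Feller, W. (1971) *An Introduction to Probability Theory and Its Applications.* Volume II, second edition, Wiley.

[Hoeffding(1963)] Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30.

[Joag-Dev and Proschan(1983)] Joag-Dev, K., Proschan, F. (1983) Negative association of random variables with applications. *Ann. Statist.* 11(1):286–295.

[Jourdain and Kebaier(2019)] Jourdain, B., Kebaier, A. (2019) Non-asymptotic error bounds for the multilevel Monte Carlo Euler method applied to SDEs with constant diffusion coefficient. *Electron. J. Probab.* 24.

[Kearns and Saul(1998)] Kearns, M., Saul, L. (1998) Large deviation methods for approximate probabilistic inference. *Proceedings of UAI 1998*, 311–319.

[León and Perron(2004)] León, C.A., Perron, F. (2004) Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* 14(2):958–970.

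[Lezaud(1998)] Lezaud, P. (1998) Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8(3):849–867.

[Li, Munos and Szepesvári(2015)] Li, L., Munos, R., Szepesvári, C. (2015) Toward minimax off-policy value estimation. *Proceedings of AISTATS 2015*.

[Lugosi and Mendelson(2019)] Lugosi, G., Mendelson, S. (2019) Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19:1145–1190.

[Ma et al.(2022)] Ma, C., Zhu, B., Jiao, J., Wainwright, M.J. (2022) Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory* 68(8).

[McAllester and Ortiz(2003)] McAllester, D., Ortiz, L. (2003) Concentration inequalities for the missing mass and for histogram rule error. *J. Mach. Learn. Res.* 4:895–911.

[Pagès(2018)] Pagès, G. (2018) *Numerical Probability.* Springer.

[Rhee and Glynn(2015)] Rhee, C.-H., Glynn, P.W. (2015) Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5):1026–1043.

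[Tian, Yang and Ding(2025)] Tian, P., Yang, F., Ding, P. (2025) Stratified permutational Berry–Esseen bounds and their applications to statistics. arXiv:2503.13986.

[Vihola(2018)] Vihola, M. (2018) Unbiased estimators and multilevel Monte Carlo. *Operations Research* 66(2):448–462.

[Zheng and Glynn(2017)] Zheng, Z., Glynn, P.W. (2017) A CLT for infinitely stratified estimators, with applications to debiased MLMC. *ESAIM: Proceedings and Surveys* 59:104–114.
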